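\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\,{\mathrm d}}

\title{\sc Optimal allocation in combat models\\ when both armies choose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\allowdisplaybreaks

\begin{abstract}
Two armies simultaneously divide their forces among independent battlefields. Each engagement is decided by a conservation law of Lanchester type, and the zero-sum payoff combines the value of the battlefields won with the losses of both sides. If only losses count and fighting strength is convex in force size, we prove that one army has an optimal strategy that never divides its force. If every battlefield has positive value, we solve the game with force sizes constrained on average, under a complete monotonicity condition satisfied by the classical Lanchester, guerrilla, and mixed models. Either every battlefield can be secured by deterrence, or the optimal distributions are unique and come from a linear integral equation. In the second case, under a condition excluding dominant battlefields, these distributions characterize all optimal strategies of the original game. For equally effective armies with equally weighted losses, both sides then suffer the same expected losses on every battlefield. Thus the casualty advantage that the square law gives to the larger army disappears.
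\end{abstract}

\section{Introduction}

What is the best way to divide an army when the enemy is solving the same problem? Slav\'ik and \v Sv\'igler~\cite{SS} recently studied allocation across independent battlefields for a broad class of combat models, assuming that the enemy's positions are fixed and known. We remove this assumption and let both armies choose at the same time. The payoff is a weighted combination of three of their objectives: enemy losses, battlefields won, and own survivors. The result is a Colonel Blotto game in which the size of each victory and each defeat matters.

We first suppose that only losses count. For convex strength functions, any number of battlefields, and any army sizes, one of the armies has an optimal strategy that sends its entire force to a single, possibly random, battlefield. Lanchester's principle of concentration therefore holds for one side. It can fail for the other: under the square law, with equal effectiveness and weights and enough battlefields, a much larger army should split into groups about $\sqrt2$ times as large as the whole enemy force.

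Our main results concern battlefields of positive value, under a complete monotonicity condition on the combat laws. We solve the game in which force sizes are constrained on average, for arbitrary values, weights, and army sizes. The combat law may change from one battlefield to another. Unless all battlefields can be secured by deterrence, the optimal distributions are unique. If, in addition, no battlefield is too large in a sense made precise in Theorem~\ref{thm:main}, a strategy in the original game is optimal if and only if it has these marginals. For the square law, both conditions hold whenever the battlefields are sufficiently numerous and the parameters per battlefield stay in a fixed compact range.

One consequence concerns the square law itself. Consider equally effective armies of sizes $R\ge G$, battlefield values $v_i>0$ with sum $V$, and a common weight $a$ for each lost unit. In a single battle with $R=2G$, the smaller army loses about $3.7$ units for each unit lost by the larger one. We show that if
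\[
    \frac{\max_i v_i}{V}\le \gamma\,\frac GR\cdot\frac{V}{V+aR},
\]
where $\gamma>0$ is an absolute constant, then in every equilibrium the two armies have exactly the same expected losses on every battlefield. The value of the game is $V(1-G/(2R))$, as if there were no attrition.

We do not solve the original game with positive values when a battlefield is dominant or when deterrence is possible everywhere. Nor do we treat instances in which only some of the values vanish.

Section~\ref{sec:setting} defines the game, and Section~\ref{sec:losses} treats the case in which only losses count. Section~\ref{sec:averaged} solves the averaged game, and Section~\ref{sec:exact} passes to exact force sizes. Particular combat models are discussed in Section~\ref{sec:applications}.

We close this introduction by describing earlier work. The classical Blotto game, in which only the battlefields won are counted, goes back to Borel~\cite{Borel} and to Gross and Wagner~\cite{GW}. Roberson~\cite{Roberson} treated equal values and unequal armies. The averaged version, called the General Lotto game, is solved in~\cite{Hart,KR}; there, too, the weaker player imitates the stronger one but abandons battlefields at random. Perchet, Rigollet, and Le Gouic~\cite{PRG} used joint mixability~\cite{WW} to show that the General Lotto distributions are feasible in the Blotto game exactly when $\max_i v_i/V\le G/(2R)$. Bichler and Ghosh~\cite{BG} give an exact sampler in this range and an approximation scheme in general. We follow the same route from averaged to exact constraints. With attrition, the optimal distributions are in general not uniform, and both steps need different arguments.

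Small discrete Blotto games that reward captured units are classical examples~\cite{Dresher}. Hohzaki and Higashio~\cite{HH} study a square-law game between attackers and defenders on a network. Davis~\cite{Davis} examines how the concentration of forces across sectors affects the passage from local to aggregate combat laws.

Integral equations for optimal strategies are familiar from games of timing~\cite{Karlin}. The closest work we know is that of Betto and Thomas~\cite{BT} on a single all-pay contest whose prize depends on both bids, which leads to Volterra equations. In our game the loser's payoff also depends on both allocations, so the kernel is two-sided, and it may be singular. We prove positivity of the solution by identifying it with the entrance distribution of a random walk. The interlacing argument behind this belongs to the theory of processes with completely monotone jumps developed by Rogers~\cite{Rogers} and Kwa\'snicki~\cite{Kwasnicki}.

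To our knowledge, the simultaneous allocation game studied here has not been solved before, even for the square law on identical battlefields.

\section{The two-sided allocation problem}
\label{sec:setting}

\subsection{Setting and outcome functions}

A red army of size $R>0$ and a green army of size $G>0$ meet on $n$ battlefields. Units are divisible and stay where they are first sent. Battlefield $i$ is described by two \emph{strength functions} $\Phi_i,\Psi_i$, which are increasing convex bijections of $[0,\infty)$. Their inverses $\varphi_i,\psi_i$ are concave.

Suppose that $x$ red units meet $y$ green units. The difference between red and green strength, initially $\Phi_i(x)-\Psi_i(y)$, is conserved until one side is eliminated. With $t_+=\max\{t,0\}$, the green and red losses are therefore
\begin{align*}
    k_i(x,y)&=y-\psi_i\bigl((\Psi_i(y)-\Phi_i(x))_+\bigr),\\
    d_i(x,y)&=x-\varphi_i\bigl((\Phi_i(x)-\Psi_i(y))_+\bigr).
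\end{align*}
Since $\varphi_i$ and $\psi_i$ are subadditive, we have
\begin{equation}\label{eq:loss-bounds}
    0\le k_i\le\min\{y,\psi_i(\Phi_i(x))\},\qquad
    0\le d_i\le\min\{x,\varphi_i(\Psi_i(y))\}.
\end{equation}

\subsection{Example: the classical Lanchester model}

In Lanchester's model~\cite{Lanchester}, the force sizes satisfy $x'=-gy$ and $y'=-rx$, so $rx^2-gy^2$ is conserved. With $c=r/g$, we take $\Phi(x)=cx^2$ and $\Psi(y)=y^2$, and obtain
\[
    k(x,y)=y-\sqrt{(y^2-cx^2)_+},\qquad
    d(x,y)=x-\sqrt{(x^2-y^2/c)_+}.
\]

\subsection{The allocation game}

Fix battlefield values $v_i\ge0$ with sum $V$, and weights $a,b\ge0$ for red and green losses. Let $\chi(t)=1$ for $t>0$ and $\chi(t)=0$ for $t<0$; the tie value $\chi(0)\in[0,1]$ is arbitrary. The payoff to red on battlefield $i$ is
\[
    P_i(x,y)=v_i\,\chi\bigl(\Phi_i(x)-\Psi_i(y)\bigr)+b\,k_i(x,y)-a\,d_i(x,y).
\]
In particular,
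\begin{equation}\label{eq:payoff-bounds}
    -ax\le P_i(x,y)\le v_i+by.
\end{equation}
The function $v_i-P_i$ has the same form with the armies exchanged. Hence every statement about one army has a symmetric counterpart.

In the \emph{allocation game}, the armies simultaneously choose $x_i,y_i\ge0$ with
\[
    \sum_{i=1}^n x_i=R,\qquad \sum_{i=1}^n y_i=G.
\]
They may randomize. Red maximizes, and green minimizes, the expectation of $\sum_iP_i(x_i,y_i)$.

For probability distributions $\rho,\nu$ on $[0,\infty)$ with finite means $m(\rho),m(\nu)$, we write $P_i(\rho,\nu)$, $P_i(x,\nu)$, and $P_i(\rho,y)$ for the corresponding expected payoffs. In the \emph{averaged game}, the armies choose distributions $\rho_i,\nu_i$ subject only to
\[
    \sum_{i=1}^n m(\rho_i)\le R,\qquad \sum_{i=1}^n m(\nu_i)\le G,
\]
and the payoff is $\sum_iP_i(\rho_i,\nu_i)$. We omit the index $i$ when dealing with a single battlefield.

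\section{Fighting for losses only: concentration of force}
\label{sec:losses}

In this section all values $v_i$ are zero. The payoffs are then continuous, and $P_i(x,0)=P_i(0,y)=0$.

\begin{lemma}\label{lem:shape}
If $P(x,G)\ge0$, then $P(x,y)\ge(y/G)P(x,G)$ for $0\le y\le G$. If $P(x,G)>0$, then $P(x',G)\ge P(x,G)$ for all $x'\ge x$.
\end{lemma}

\begin{proof}
We may assume $x>0$. Put $y^*=\psi(\Phi(x))$. For $y\le y^*$,
\[
    P(x,y)=by-ax+a\varphi(\Phi(x)-\Psi(y)),
\]
which is concave in $y$. For $y\ge y^*$,
\[
    P(x,y)=b\bigl[\psi(\Psi(y))-\psi(\Psi(y)-\Phi(x))\bigr]-ax,
\]
which is nonincreasing in $y$ because $\psi$ is concave. Let $z=\min\{y^*,G\}$. Then $P(x,y)\ge P(x,G)\ge0$ for $y\in[z,G]$, and $P(x,y)\ge(y/z)P(x,z)$ for $y\in[0,z]$. This proves the first assertion.

By symmetry, $P(\cdot,G)$ is convex up to $\varphi(\Psi(G))$ and nondecreasing afterwards. Since it vanishes at zero, it cannot decrease once it is positive.
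\end{proof}

\begin{theorem}\label{thm:concentration}
Let $v_1=\dots=v_n=0$. In the allocation game, at least one army has an optimal strategy that never divides its force. More precisely:
\begin{enumerate}
    \item If $P_i(R,G)\ge0\ge P_j(R,G)$ for some $i,j$, the value is zero. It is optimal for red to send all units to $i$ and for green to send all units to $j$.
    \item If $P_i(R,G)>0$ for all $i$, the value is
    \begin{equation}\label{eq:minmax}
        \min_\theta\ \max\left\{\sum_{i=1}^n\theta_iP_i(x_i,G):\ x_i\ge0,\ \sum_{i=1}^nx_i=R\right\},
    \end{equation}
    where $\theta$ ranges over probability vectors. For a minimizing $\theta$, it is optimal for green to send all units to battlefield $i$ with probability $\theta_i$.
    \item If $P_i(R,G)<0$ for all $i$, the symmetric statement holds.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, Lemma~\ref{lem:shape} gives $P_i(R,y)\ge0$ for all $y\le G$. Symmetrically, $P_j(x,G)\le0$ for all $x\le R$. Each of the two strategies thus guarantees zero.

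In the second case, denote the number~\eqref{eq:minmax} by $w$. The stated green strategy holds red to $w$. By the minimax theorem, there is a random red allocation $X$, taking finitely many values, with $\E P_i(X_i,G)\ge w$ for all $i$.

We modify each realization of $X$. If none of the numbers $P_i(X_i,G)$ is positive, replace $X$ by $(R,0,\dots,0)$. Otherwise, move all units from the battlefields where this number is negative to one where it is positive. By the hypothesis and Lemma~\ref{lem:shape}, none of these numbers decreases, and all become nonnegative. For every green allocation, the same lemma now gives
\[
    \sum_{i=1}^n\E P_i(X_i,y_i)\ge\sum_{i=1}^n\frac{y_i}{G}\,\E P_i(X_i,G)\ge w.\qedhere
\]
\end{proof}

The inner problem in~\eqref{eq:minmax} is a one-sided allocation problem with $G$ green units on every battlefield.

\begin{example}
Take $\Phi_i(x)=\Psi_i(x)=x^2$, $a=b=1$, and $R>G$. By symmetry and convexity, the uniform $\theta$ is a minimizer. The function $P(\cdot,G)$ is negative on $(0,G)$. On $[G,\infty)$ it equals $G-x+\sqrt{x^2-G^2}$, which is increasing and concave. Red therefore places $j$ equal groups on randomly chosen distinct battlefields, and the value is
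\[
    \frac1n\max_{1\le j\le\min\{n,R/G\}}\left(jG-R+\sqrt{R^2-j^2G^2}\right).
\]
The expression in parentheses is concave in $j$ and peaks at $R/j=\sqrt2\,G$.
\end{example}

\section{Fighting for ground and losses: the averaged game}
\label{sec:averaged}

Recall that a function $f$ on $(0,\infty)$ is completely monotone if $(-1)^jf^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem~\cite[Theorem~1.4]{SSV}, this is equivalent to $f(t)=\int_{[0,\infty)}e^{-st}\,\zeta({\mathrm d}s)$ for some nonnegative measure $\zeta$. In this section and the next, we assume that
\begin{equation}\label{eq:H}
    v_i>0\text{ and }\varphi_i',\psi_i'\text{ are completely monotone for every }i.\tag{H}
\end{equation}

\subsection{An integral equation}

Fix a battlefield and define
\[
    \kappa(t)=
    \begin{cases}
        a\varphi'(t),&t>0,\\
        b\psi'(-t),&t<0.
    \end{cases}
\]
If $Y$ has distribution $\nu$ and $W=\Psi(Y)$ is the green strength, direct integration gives
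\begin{equation}\label{eq:convolution}
    P(\varphi(u),\nu)=v\,\E\chi(u-W)+\int_0^u\E\kappa(t-W)\dd t-a\varphi(u).
\end{equation}
Thus attrition becomes a convolution when forces are measured by their strength. We look for a distribution against which red's payoff is affine in the number $\varphi(u)$ of units sent. For $L>0$, this leads to the equation
\begin{equation}\label{eq:integral}
    vq+\K q=\varphi'\quad\text{on }(0,L),\qquad
    (\K q)(t)=\int_0^L\kappa(t-s)q(s)\dd s.
\end{equation}

\begin{lemma}\label{lem:integral}
For every $L>0$, equation~\eqref{eq:integral} has a unique solution $q_L\in L^1(0,L)$. It has the following properties:
\begin{enumerate}
    \item $q_L$ is positive and log-convex on $(0,L)$.
    \item $\K q_L\le\varphi'$ on $[L,\infty)$, with strict inequality near $L$.
    \item The function
    \[
        \bar\lambda(L)=\left(\int_0^Lq_L(t)\dd t\right)^{-1}-a
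    \]
    is positive and continuous, and $\bar\lambda(L)\ge v/\varphi(L)-a$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: solvability.}
The norm of $\K$ on $L^1(0,L)$ or on $L^\infty(0,L)$ is at most $\|\kappa\|_{L^1(-L,L)}$. Approximating $\kappa$ by polynomials, we can write $\K=\K_0+\K_1$, where $\K_0$ has a polynomial kernel and $\K_1$ has arbitrarily small norm on both spaces. In particular, $\K$ is compact on $L^1$.

Suppose that $(v+\K)q=0$. Then $q=-(v+\K_1)^{-1}\K_0q$ is bounded. The even part of $\kappa$ is a mixture of the positive definite functions $e^{-s|t|}$, $s\ge0$, so $\int_0^Lq\,\K q\ge0$. Hence $q=0$, and $v+\K$ is invertible by the Fredholm alternative.

After rescaling $(0,L)$ to $(0,1)$, continuity of operator inversion shows that $q_L(L\,\cdot)\in L^1(0,1)$ depends continuously on $L,v,a,b$ and on $\varphi',\psi'\in L^1_{\rm loc}[0,\infty)$.

\emph{Step 2: finite sums of exponentials.}
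Suppose temporarily that $a,b>0$ and that $\varphi',\psi'$ are replaced by finite exponential sums, so that
\[
    \kappa(t)=\sum_j\alpha_je^{-s_jt}\quad(t>0),\qquad
    \kappa(t)=\sum_l\beta_le^{r_lt}\quad(t<0).
\]
Here all constants are positive, and the exponents in each sum are distinct. Adding $v$ to the two-sided Laplace transform of $\kappa$ gives the rational function
\[
    F(z)=v+\sum_j\frac{\alpha_j}{s_j+z}+\sum_l\frac{\beta_l}{r_l-z}.
\]
It passes from positive to negative values between $-\infty$ and the leftmost pole, and between any two consecutive negative poles. This gives as many negative zeros $-s_j'$ as there are negative poles. Symmetrically, we obtain positive zeros $r_l'$. Counting degrees shows that these are all the zeros and that they are simple. Therefore $F'(-s_j')<0<F'(r_l')$, and
\[
    \frac{v}{F(z)}=1-\sum_j\frac{\alpha_j'}{s_j'+z}-\sum_l\frac{\beta_l'}{r_l'-z},
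    \qquad\alpha_j',\beta_l'>0.
\]
Let $\pi(t)=\sum_j\alpha_j'e^{-s_j't}$ for $t>0$ and $\pi(t)=\sum_l\beta_l'e^{r_l't}$ for $t<0$. Then $\int\pi=1-v/F(0)<1$, and comparison of Fourier transforms gives
\[
    \kappa=v\,(\pi+\pi*\pi+\pi*\pi*\pi+\cdots).
\]

Consider a random walk started at zero with step density $\pi$, killed at each step with probability $1-\int\pi$. The expected number of its visits at positive times has density $\kappa/v$. Let $h$ be the density of its position at the first entrance to $(0,L)$. Let $\omega\ge0$ be the density of the expected number of visits at positive times before any such entrance, so that $\omega=0$ on $(0,L)$. Splitting the visits into those before, at, and after the first entrance, we get
\[
    \kappa=v\omega+vh+\K h\quad\text{almost everywhere on }\mathbb R.
\]
Since $\kappa=a\varphi'$ on $(0,\infty)$, it follows that $q_L=h/a$ and that $\K q_L\le\varphi'$ on $(L,\infty)$. Moreover, $h=\pi+\omega*\pi$ on $(0,L)$. Because $\omega$ vanishes there, $h$ is a nonnegative combination of the functions $e^{-s_j't}$ and $e^{r_l't}$, and hence is log-convex.

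\emph{Step 3: the general case.}
By Bernstein's theorem, $\varphi'$ and $\psi'$ are limits in $L^1_{\rm loc}[0,\infty)$ of finite sums as in Step~2. Approximate $a,b$ by positive numbers as well. By Step~1, the corresponding solutions converge to $q_L$ in $L^1$. As they are convex, they also converge locally uniformly on $(0,L)$. Thus $q_L\ge0$, the inequality $\K q_L\le\varphi'$ holds almost everywhere on $(L,\infty)$, and
\[
    q_L(\theta s+(1-\theta)t)\le q_L(s)^\theta q_L(t)^{1-\theta},\qquad 0<\theta<1.
\]
A single zero of $q_L$ would force $q_L\equiv0$, contradicting~\eqref{eq:integral}. Hence $\log q_L$ is a finite convex function on a bounded interval, and $\inf q_L>0$.

Since $vq_L\le\varphi'$, the function $q_L$ is bounded outside every neighborhood of zero. Consequently, $\K q_L$ is continuous on $(0,\infty)$, and
\[
    \varphi'(L)-(\K q_L)(L)=vq_L(L-)>0.
\]
This proves the second property. As $\varphi'$ is nonincreasing, we also have
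\[
    \varphi'(L)>(\K q_L)(L)\ge a\varphi'(L)\int_0^Lq_L(t)\dd t,
\]
so $\bar\lambda(L)>0$. The continuity of $\bar\lambda$ follows from Step~1, and its lower bound from $vq_L\le\varphi'$.
\end{proof}

Let $\hat\nu_L$ be the distribution of $\psi(W)$, where $W$ has the probability density $(a+\bar\lambda(L))q_L$ on $(0,L)$. Exchanging the armies, that is, exchanging $(a,\varphi)$ with $(b,\psi)$, defines in the same way a positive function $\bar\mu(L)$ and a red distribution $\hat\rho_L$ on $(0,\varphi(L))$.

\subsection{A single battlefield with priced units}

Choose $L>0$ and $\xi,\eta\in(0,1]$ with $\max\{\xi,\eta\}=1$, and set
\begin{equation}\label{eq:strategies}
\begin{aligned}
    \rho&=(1-\xi)\delta_0+\xi\hat\rho_L,&\qquad\lambda&=\eta\bar\lambda(L),\\
    \nu&=(1-\eta)\delta_0+\eta\hat\nu_L,&\qquad\mu&=\xi\bar\mu(L),
\end{aligned}
\end{equation}
where $\delta_0$ is the point mass at zero. Thus $\xi$ and $\eta$ are the probabilities that red and green appear on the battlefield. The numbers $\lambda$ and $\mu$ will serve as the prices of a red and a green unit.

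\begin{lemma}\label{lem:local}
For all $x,y\ge0$,
\begin{equation}\label{eq:guarantees}
    P(x,\nu)\le v(1-\eta)+\lambda x,\qquad P(\rho,y)\ge v\xi-\mu y.
\end{equation}
Equality holds for $0<x\le\varphi(L)$ and $0<y\le\psi(L)$, respectively, and the inequalities are strict for larger $x$ and $y$. Moreover,
\begin{gather}
    \lambda m(\rho)+\mu m(\nu)=v(\xi+\eta-1)\le v,\label{eq:identity}\\
    \lambda\varphi(L)\le v+b\,m(\nu),\qquad\mu\psi(L)\le v+a\,m(\rho),\label{eq:top}
\end{gather}
and $(\rho,\nu)$ is a saddle point of $P(\rho',\nu')-\lambda m(\rho')+\mu m(\nu')$ over distributions with finite means.
\end{lemma}

\begin{proof}
Extend $q_L$ by zero beyond $L$. For $x=\varphi(u)>0$, formula~\eqref{eq:convolution} gives
\[
    P(x,\nu)=v(1-\eta)-\eta ax+\eta\bigl(a+\bar\lambda(L)\bigr)\int_0^u(vq_L+\K q_L)\dd t.
\]
By Lemma~\ref{lem:integral}, the integral equals $x$ for $u\le L$ and is smaller than $x$ for $u>L$. At zero we have $P(0,\nu)=v\chi(0)(1-\eta)$. This proves the claims about the first inequality, and those about the second follow by symmetry.

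If $\rho$ has an atom at zero, then $\eta=1$, and the first inequality is an equality at zero too. Thus it is an equality $\rho$-almost everywhere. Likewise, the second is an equality $\nu$-almost everywhere. This gives the saddle point property, and computing $P(\rho,\nu)$ in the two ways gives~\eqref{eq:identity}. Finally, \eqref{eq:top} follows from~\eqref{eq:payoff-bounds} and the equalities at $x=\varphi(L)$ and $y=\psi(L)$.
\end{proof}

\begin{lemma}\label{lem:prices}
Every pair $\lambda,\mu>0$ arises in~\eqref{eq:strategies} from exactly one triple $(L,\xi,\eta)$. This triple and the means $m(\rho),m(\nu)$ depend continuously on $(\lambda,\mu)$.
\end{lemma}

\begin{proof}
We have to solve
\[
    \max\{\lambda/\bar\lambda(L),\ \mu/\bar\mu(L)\}=1.
\]
The left-hand side is continuous and tends to zero as $L\to0$. Lemma~\ref{lem:local} with $\xi=\eta=1$ gives $\bar\lambda(L)\varphi(L)\le v(1+b/\bar\mu(L))$. Hence the left-hand side exceeds one whenever $\lambda\varphi(L)>v(1+b/\mu)$, and a solution exists.

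Suppose that $L<L'$ are two solutions, with saddle points $(\rho,\nu)$ and $(\rho',\nu')$. Saddle points are interchangeable, so $\nu'$ minimizes $P(\rho,\cdot)+\mu m(\cdot)$. By Lemma~\ref{lem:local}, $\nu'$ is then carried by $[0,\psi(L)]$, which contradicts $q_{L'}>0$.

The bounds above keep $L$ in a compact subset of $(0,\infty)$ when $(\lambda,\mu)$ ranges over a compact subset of $(0,\infty)^2$. Together with uniqueness, this gives continuity of the triple. Continuity of the means follows from Step~1 in the proof of Lemma~\ref{lem:integral}.
\end{proof}

\subsection{Solution of the averaged game}

Common prices $\lambda,\mu>0$ determine $L_i,\xi_i,\eta_i,\rho_i,\nu_i$ on every battlefield. We call the prices \emph{balancing} if
\[
    \sum_{i=1}^nm(\rho_i)=R,\qquad\sum_{i=1}^nm(\nu_i)=G.
\]
For such prices, \eqref{eq:identity} allows us to define
\begin{equation}\label{eq:value}
    P^*=\sum_{i=1}^nv_i(1-\eta_i)+\lambda R=\sum_{i=1}^nv_i\xi_i-\mu G.
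\end{equation}
By~\eqref{eq:guarantees}, the strategies $(\rho_i)$ and $(\nu_i)$ both guarantee $P^*$ in the averaged game. The next lemma proves uniqueness in a form that will also apply to the allocation game.

\begin{lemma}\label{lem:unique}
Let $\lambda,\mu$ be balancing prices, and let $M>\max_i\varphi_i(L_i)$. Suppose that $\sum_im(\nu_i')\le G$, and that $\sum_iP_i(\rho_i',\nu_i')\le P^*$ for all distributions $\rho_i'$ on $[0,M]$ with $\sum_im(\rho_i')=R$. Then $\nu_i'=\nu_i$ for every $i$.
\end{lemma}

\begin{proof}
By~\eqref{eq:guarantees},
\[
    P^*\ge\sum_iP_i(\rho_i,\nu_i')\ge\sum_iv_i\xi_i-\mu\sum_im(\nu_i')\ge P^*.
\]
Hence $\sum_im(\nu_i')=G$, and each $\nu_i'$ is carried by $[0,\psi_i(L_i)]$.

The supremum of $\sum_iP_i(\rho_i',\nu_i')$ over distributions on $[0,M]$ with total mean $r$ is a finite concave function of $r\in[0,nM]$. At the interior point $r=R$, it is attained by $(\rho_i)$ and has a supergradient $\lambda'\in\mathbb R$. Consequently, $\rho_i$-almost every $x$ maximizes $P_i(x,\nu_i')-\lambda'x$ on $[0,M]$.

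Fix $i$ and omit the index. Let $W$ be the green strength under $\nu'$, and let $\eta'$ be the probability that $W>0$. The function
\[
    f(u)=P(\varphi(u),\nu')-\lambda'\varphi(u),\qquad0\le u\le\Phi(M),
\]
attains its maximum at almost every $u\in(0,L)$. By~\eqref{eq:convolution}, an atom of $W$ in $(0,L]$ would make $f$ jump above this maximum; here we use $\Phi(M)>L$. So there is no such atom, and $f$ is constant on $(0,L]$.

Formula~\eqref{eq:convolution} now shows that $W$ has a density $\tilde q$ on $(0,L)$, and differentiation gives
\[
    v\tilde q+\K\tilde q=(\lambda'+a\eta')\varphi'.
\]
Therefore $\tilde q=(\lambda'+a\eta')q_L$. Integrating, we obtain $\eta'=\lambda'/\bar\lambda(L)=(\lambda'/\lambda)\eta$.

Thus $\nu_i'=(\lambda'/\lambda)\nu_i$ on $(0,\infty)$ for every $i$. Both families have total mean $G$, so $\lambda'=\lambda$.
\end{proof}

It remains to decide when balancing prices exist. A distribution $\nu$ with finite mean is a \emph{green deterrent} on battlefield $i$ if $P_i(x,\nu)\le0$ for all $x\ge0$, so that no attack is better than staying away. Symmetrically, $\rho$ is a \emph{red deterrent} if $P_i(\rho,y)\ge v_i$ for all $y\ge0$. A \emph{stand-off} is a partition of the battlefields into two possibly empty sets $I$ and $J$, with red deterrents on $I$ of total mean at most $R$ and green deterrents on $J$ of total mean at most $G$.

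\begin{lemma}\label{lem:limit}
Suppose that the means $m(\nu^j)$ are bounded and that $P(x,\nu^j)\le\lambda_jx$ for all $x\ge0$, where $\lambda_j\to0$. Then there is a green deterrent $\nu$ with $m(\nu)\le\liminf_jm(\nu^j)$.
\end{lemma}

\begin{proof}
The sequence is tight, so a subsequence converges weakly to a distribution $\nu$ satisfying the bound on the mean. By~\eqref{eq:loss-bounds}, the function $P(x,\cdot)$ is bounded, and its only discontinuity is at $\psi(\Phi(x))$. Hence $P(x,\nu)\le0$ for all but countably many $x$. The remaining points are covered by the inequality $P(x,\nu)\le P(x+,\nu)$, which follows from~\eqref{eq:convolution}.
\end{proof}

\begin{theorem}\label{thm:averaged}
Under assumption~\eqref{eq:H}, exactly one of the following holds.
\begin{enumerate}
    \item Balancing prices exist. The averaged game has value $P^*$, and $(\rho_i)$ and $(\nu_i)$ are its only optimal strategies.
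    \item A stand-off exists. The averaged game has value $\sum_{i\in I}v_i$, and it is optimal for each army to use its deterrents and send no units elsewhere.
\end{enumerate}
\end{theorem}

\begin{proof}
The assertions in the first case follow from~\eqref{eq:guarantees}, Lemma~\ref{lem:unique}, and symmetry. Those in the second follow from the definition of a deterrent, since $P_i(0,y)\ge0$ and $P_i(x,0)\le v_i$. The two cases exclude each other, because no $\rho_i$ or $\nu_i$ equals $\delta_0$.

Suppose that there are no balancing prices. Regard $S_R=\sum_im(\rho_i)$ and $S_G=\sum_im(\nu_i)$ as continuous functions of $(\lambda,\mu)$. Fix $C>V/\min\{R,G\}$, and let $0<\varepsilon<C$. By Brouwer's theorem, the map sending $(\lambda,\mu)\in[\varepsilon,C]^2$ to the point of this square nearest to
\[
    (\lambda+S_R-R,\ \mu+S_G-G)
\]
has a fixed point. If $S_R>R$ there, then $\lambda=C$, and~\eqref{eq:identity} gives the contradiction $S_R\le V/C<R$. Thus $S_R\le R$, with equality unless $\lambda=\varepsilon$. Likewise, $S_G\le G$, with equality unless $\mu=\varepsilon$.

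Since the prices are not balancing, one of them equals $\varepsilon$. By symmetry, we may assume that $\lambda\to0$ and $\mu\to\mu_0$ along a sequence $\varepsilon\to0$.

If $\mu_0>0$, then eventually $S_G=G$. By~\eqref{eq:top}, the numbers $L_i$ stay bounded, so $\eta_i=\lambda/\bar\lambda_i(L_i)\to0$. Then $S_G\le\sum_i\eta_i\psi_i(L_i)\to0$, a contradiction.

Hence both prices tend to zero. Along a subsequence, the set $J=\{i:\eta_i=1\}$ is constant, and $\xi_i=1$ on its complement $I$. By~\eqref{eq:guarantees}, Lemma~\ref{lem:limit} applies on $J$ and its symmetric version applies on $I$. This gives a stand-off.
\end{proof}

\section{Optimal strategies for exact force sizes}
\label{sec:exact}

To use the distributions $\rho_i$ in the allocation game, red must couple them so that their sum is always $R$. Their densities need not be monotone, so we need a criterion that allows a general shape.

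\subsection{Couplings with a constant sum}

Define the \emph{spread} $\sigma(\rho)$ of a distribution on $[0,M]$ as the supremum of $\E H$ over all representations of $\rho$ as the distribution of $C+HU$. Here $H\ge0$, and $U$ is uniform on $[-\frac12,\frac12]$ and independent of $(C,H)$. In other words, we write $\rho$ as a mixture of uniform distributions and point masses, and maximize the mean length of the intervals. Necessarily $C,H\in[0,M]$.

The spread is nonnegative and concave in $\rho$. If $\rho$ has density at least $\delta$ on an interval of length $\ell$, then $\sigma(\rho)\ge\delta\ell^2$.

We use the following special case of a theorem of Wang and Wang~\cite{WW}; see also~\cite[Proposition~4]{PRG}:
\begin{quote}
Uniform distributions on intervals centered at zero can be coupled to have sum zero if no interval is longer than all the others together.
\end{quote}

\begin{lemma}\label{lem:mixing}
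Let $\rho_1,\dots,\rho_n$ be distributions on $[0,M]$ with $\sum_i\sigma(\rho_i)>23M$. Then they have a coupling whose sum is constant.
\end{lemma}

\begin{proof}
We begin with two observations.

(a) \emph{Random vectors $Z_1,\dots,Z_p$ with finitely many values in $[0,M]^2$ can be coupled so that both coordinates of $\sum_i(Z_i-\E Z_i)$ lie in $[-2M,2M]$.}

This is the usual Shapley--Folkman argument. Consider the polytope of $p$-tuples of distributions on the given finite sets whose means add up to $\sum_i\E Z_i$. It is defined by nonnegativity and $p+2$ linear equations. At a vertex, therefore, all but at most two of the distributions are point masses. Write the given tuple as a convex combination of vertices, choose a vertex at random with these weights, and sample from it.

(b) \emph{Let $h_i\in[0,M]$ satisfy $\sum_ih_i\ge9M$, and let $D$ have mean zero and finitely many values in $[-2M,2M]$. Then $D$ can be coupled with variables $U_i$, each uniform on $[-\frac12,\frac12]$, so that $D+\sum_ih_iU_i=0$.}

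The distribution of $D$ is a mixture of centered distributions with at most two values. We may thus assume that $D\in\{-s,t\}$, where $s,t\ge0$ and $\ell=s+t\le4M$. If $\ell>0$ and $T$ is uniform on $[0,\ell)$, then so is $T'=(T+s)\bmod\ell$, and $T-T'$ has the distribution of $D$. Hence we can write $D=T_1+T_2$ with $T_1,T_2$ uniform on $[-\ell/2,\ell/2]$. If $\ell=0$, take $T_1=T_2=0$.

Split the indices greedily into two sets, each with $\sum h_i\ge4M$. By the quoted theorem, the variables $h_iU_i$ in the first set can be coupled to have sum $-T_1$, and those in the second to have sum $-T_2$. This proves~(b).

Now choose representations $C_i+H_iU_i$ of $\rho_i$ with $\sum_i\E H_i\ge23M$. We may assume that each $(C_i,H_i)$ takes finitely many values. Indeed, conditioning on finer and finer finite partitions preserves the means, and the existence of a coupling with constant sum passes to weak limits.

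Split the indices greedily into sets $I_1,I_2$, each with $\sum\E H_i\ge11M$. Apply~(a) to the vectors $(C_i,H_i)$, independently in the two sets. For $j=1,2$ we obtain
\[
    \sum_{i\in I_j}H_i\ge9M,\qquad
    D_j:=\sum_{i\in I_j}(C_i-\E C_i)\in[-2M,2M].
\]

Each set now cancels the error of the other. Conditionally on $(C_i,H_i)_{i\in I_1}$, the variable $D_2$ still has mean zero. By~(b), we can choose $(U_i)_{i\in I_1}$ conditionally uniform and such that $\sum_{i\in I_1}H_iU_i=-D_2$. In the same way, choose $(U_i)_{i\in I_2}$ with $\sum_{i\in I_2}H_iU_i=-D_1$. Each $U_i$ is uniform and independent of $(C_i,H_i)$, so $C_i+H_iU_i$ has distribution $\rho_i$. Finally, $\sum_i(C_i+H_iU_i)=\sum_i\E C_i$.
\end{proof}

\subsection{Characterization of optimal strategies}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:H}, and suppose that there is no stand-off. Let $\rho_i,\nu_i$ be the distributions from Theorem~\ref{thm:averaged}, and suppose that
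\begin{equation}\label{eq:spread}
    \sum_{i=1}^n\sigma(\rho_i)>23\max_i\varphi_i(L_i),\qquad
    \sum_{i=1}^n\sigma(\nu_i)>23\max_i\psi_i(L_i).
\end{equation}
Then the allocation game has the value $P^*$ given by~\eqref{eq:value}, and both armies have optimal strategies. A red strategy is optimal if and only if its marginals are $\rho_1,\dots,\rho_n$. A green strategy is optimal if and only if its marginals are $\nu_1,\dots,\nu_n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mixing}, the two families have couplings with constant sums, and these sums must be $R$ and $G$. The expected payoff depends only on the marginals. Hence, by~\eqref{eq:guarantees}, all strategies with these marginals guarantee $P^*$.

Conversely, let $\nu_i'$ be the marginals of an optimal green strategy. Choose $M>\max_i\varphi_i(L_i)$ with $\sum_i\sigma(\rho_i)>23M$, and let $\rho_i'$ be any distributions on $[0,M]$ with total mean $R$. For small $\varepsilon>0$, the distributions $(1-\varepsilon)\rho_i+\varepsilon\rho_i'$ still satisfy the hypothesis of Lemma~\ref{lem:mixing}. They are therefore the marginals of a red strategy, and
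\[
    (1-\varepsilon)\sum_iP_i(\rho_i,\nu_i')+\varepsilon\sum_iP_i(\rho_i',\nu_i')\le P^*.
\]
The first sum is at least $P^*$, so the second is at most $P^*$. Lemma~\ref{lem:unique} gives $\nu_i'=\nu_i$. The argument for red is symmetric.
\end{proof}

\begin{corollary}\label{cor:copies}
Consider any instance that satisfies~\eqref{eq:H} and has no stand-off. Replace each battlefield by $N$ copies and the army sizes by $NR$ and $NG$. Then the conclusions of Theorem~\ref{thm:main} hold for all sufficiently large $N$.
\end{corollary}

\begin{proof}
The same prices remain balancing. The left-hand sides of~\eqref{eq:spread} are positive and proportional to $N$, while the right-hand sides do not depend on~$N$.
\end{proof}

Table~\ref{tab:summary} collects the results obtained so far.

\begin{table}[htbp]
\centering
\caption{Optimal play when both armies choose.}
\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.3}
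\begin{tabular}{@{}p{0.17\textwidth}p{0.32\textwidth}p{0.43\textwidth}@{}}
\hline
Game & Assumptions & Optimal play\\
\hline
Allocation & Convex strength functions; all $v_i=0$ & One army can keep its force undivided.\\
Averaged & \eqref{eq:H}; a stand-off exists & The armies can divide the battlefields without fighting.\\
Averaged & \eqref{eq:H}; no stand-off & The distributions~\eqref{eq:strategies} are uniquely optimal.\\
Allocation & \eqref{eq:H}; no stand-off; \eqref{eq:spread} & The optimal strategies are the constant-sum couplings of~\eqref{eq:strategies}.\\
\hline
\end{tabular}
\end{table}

\section{Applications to combat models}
\label{sec:applications}

Throughout this section, all battlefield values are positive.

\subsection{Models satisfying the assumptions}

The power-law family of~\cite[Section~5.1]{SS} has $\Phi(x)=cx^A$ and $\Psi(y)=y^B$. Assumption~\eqref{eq:H} holds for all $A,B\ge1$, which is the whole range where the loss functions of~\cite{SS} are convex. This includes the classical Lanchester model, the guerrilla model, and Deitchman's mixed model~\cite{Deitchman}, for which $(A,B)$ equals $(2,2)$, $(1,1)$, and $(2,1)$, respectively.

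Explicit inverses are not needed to verify~\eqref{eq:H}. If $f=1/\Phi'$ is completely monotone, then so is $\varphi'=f\circ\varphi$. Indeed, if $\varphi^{(j)}$ has sign $(-1)^{j-1}$ for $1\le j\le l$, then every term in Fa\`a di Bruno's formula for $(f\circ\varphi)^{(l)}$ has sign $(-1)^l$.

This covers the implicitly defined model of~\cite[Section~5.4]{SS}, where $1/\Phi'$ and $1/\Psi'$ have the form $\alpha/x+\beta$ with $\alpha,\beta>0$. It also covers the model of Kaplan, Kress, and Szechtman~\cite{KKS} with intelligence function $p$, provided that $p(y)/y$ is positive and completely monotone on $(0,\infty)$.

\subsection{Equally effective armies}

\begin{theorem}\label{thm:equal}
Assume~\eqref{eq:H}, and suppose that $\Phi_i=\Psi_i$ for every $i$, that $a=b$, and that $R\ge G$. Then there is no stand-off, and
\[
    m(\rho_i)=\frac{v_i}{V}R,\qquad
    \nu_i=\left(1-\frac GR\right)\delta_0+\frac GR\rho_i,\qquad
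    P^*=V\left(1-\frac{G}{2R}\right).
\]
Under optimal play in the averaged game, the two armies have equal expected losses on every battlefield. If~\eqref{eq:spread} holds, the same is true in every equilibrium of the allocation game.
\end{theorem}

\begin{proof}
By~\eqref{eq:loss-bounds}, we have $d_i(x,y)\le y$. Hence $P_i(x,y)\ge-ay$ always, and $P_i(x,y)\ge v_i$ for $x>y$. Fatou's lemma gives $\liminf_{x\to\infty}P_i(x,\nu)\ge v_i$ for every $\nu$ with finite mean. Thus green has no deterrent, and by symmetry neither has red.

Symmetry also gives $\hat\rho_L=\hat\nu_L$ and $\bar\lambda=\bar\mu$ on each battlefield. At balancing prices we therefore have $\eta_i/\xi_i=\lambda/\mu$ for all $i$, and summing the means shows that this ratio is $G/R$. Consequently, $\xi_i=1$ and $\eta_i=G/R$. Identity~\eqref{eq:identity} becomes $2\mu\,m(\rho_i)=v_i$, so $\mu=V/(2R)$. The three formulas follow.

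If green is absent from battlefield $i$, there are no losses there. Conditionally on its presence, the two allocations are independent and have the same distribution. Since $k_i(x,y)=d_i(y,x)$, the expected losses are equal. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

Thus the larger army gains only through the battlefields that its opponent abandons. For power laws, including the square law, condition~\eqref{eq:spread} can be checked directly from the data.

\begin{theorem}\label{thm:explicit}
For every $A>1$ there are constants $\gamma_A,\Gamma_A>0$ with the following property. Let $\Phi_i(x)=\Psi_i(x)=x^A$, $a=b$, and $R\ge G$, and put
\[
    \Delta=\frac{\max_iv_i}{V}\cdot\frac RG\cdot\left(1+\frac{aR}{V}\right).
\]
If $\Delta\le\gamma_A$, then~\eqref{eq:spread} holds. If $\Delta\ge\Gamma_A$, no green strategy in the allocation game has the marginals $\nu_i$.
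\end{theorem}

\begin{proof}
Below, $\gamma_1,\gamma_2,\dots$ are positive constants depending only on $A$. Fix a battlefield, put $T=\varphi(L)$, and let $TZ$ have distribution $\rho$, so that $0<Z<1$. Define
\[
    e(t,z)=z-t+\operatorname{sgn}(t-z)\,|t^A-z^A|^{1/A}.
\]
This is $k(t,z)-d(t,z)$, so $|e(t,z)|\le z$ by~\eqref{eq:loss-bounds}. Since $\rho=\hat\nu_L$ and $\bar\lambda(L)=\mu$, Lemma~\ref{lem:local} with $\xi=\eta=1$ gives
\begin{equation}\label{eq:indifference}
    v\,\mathbb P(Z<t)+aT\,\E e(t,Z)=\mu Tt,\qquad0<t\le1.
\end{equation}

We first show that the mean of $Z$ does not come mainly from values near one. The second difference of~\eqref{eq:indifference} at $t=\frac13,\frac23,1$ is
\[
    v\,\E f_1(Z)+aT\,\E f_2(Z)=0,
\]
where
\[
    f_1=\mathbf 1_{[2/3,1)}-\mathbf 1_{[1/3,2/3)},\qquad
    f_2(z)=e(1,z)-2e(\tfrac23,z)+e(\tfrac13,z).
\]
Hence $\E f_j(Z)\le0$ for at least one $j$. Both functions satisfy $|f_j(z)|\le4z$. Both also have a positive limit as $z\to1-$; for $f_2$, this follows from the strict convexity of $t\mapsto-(1-t^A)^{1/A}$. Therefore $f_j(z)\ge\gamma_1z-\gamma_2z(1-z)$ on $(0,1)$, and
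\begin{equation}\label{eq:not-at-top}
    \E[Z(1-Z)]\ge\gamma_3\,\E Z.
\end{equation}

Next we estimate the spread. By Lemma~\ref{lem:integral}, the variable $Z^A$ has a convex density. Its distribution is thus a mixture of uniform distributions on intervals $(\alpha^A,\beta^A)$ with $\alpha=0$ or $\beta=1$. In each component, $Z$ has an increasing density on $(\alpha,\beta)$. Such a distribution is a mixture of uniform distributions on intervals ending at $\beta$, with mean length $2\E(\beta-Z)$. This equals $2\E Z/A$ if $\alpha=0$, and $2\E(1-Z)$ if $\beta=1$. Averaging over the components and using~\eqref{eq:not-at-top}, we get
\[
    \sigma(\rho)\ge\frac{2T}{A}\,\E[Z(1-Z)]\ge\gamma_4\,m(\rho).
\]
By Theorem~\ref{thm:equal} and the concavity of the spread, both sums in~\eqref{eq:spread} are at least $\gamma_4G$.

Finally, we estimate $T$. The function $e(1,\cdot)$ is strictly concave on $[0,1]$ and vanishes at both endpoints, so $\gamma_5z(1-z)\le e(1,z)\le z$. From~\eqref{eq:indifference} at $t=1$ and from~\eqref{eq:not-at-top},
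\[
    \gamma_6\bigl(v+a\,m(\rho)\bigr)\le\mu T\le v+a\,m(\rho).
\]
Substituting $\mu=V/(2R)$ and $m(\rho_i)=v_iR/V$ yields
\[
    2\gamma_6\Delta G\le\max_i\varphi_i(L_i)\le2\Delta G.
\]
Thus~\eqref{eq:spread} holds if $46\Delta<\gamma_4$. If $2\gamma_6\Delta>1$, some $\nu_i$ gives positive probability to allocations larger than $G$.
\end{proof}

For $a=0$, this is the condition of~\cite{PRG} up to a constant factor. The effect of attrition on the condition is the additional factor $1+aR/V$.

\subsection{Battlefields with different effectiveness}

We now allow each battlefield to favor either army, and the two kinds of losses to have different weights.

\begin{theorem}\label{thm:heterogeneous}
Fix $A>1$, $a,b\ge0$, and $Q\ge1$. There is $n_0$ such that the conclusions of Theorem~\ref{thm:main} hold whenever $n\ge n_0$,
\[
    \Phi_i(x)=c_ix^A,\qquad\Psi_i(y)=y^A,
\]
and all the numbers $v_i$, $c_i$, $R/n$, $G/n$ belong to $[1/Q,Q]$.
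\end{theorem}

\begin{proof}
We have $d_i(x,y)\le c_i^{-1/A}y$, and $d_i(x,y)\to0$ as $x\to\infty$. Hence $\liminf_{x\to\infty}P_i(x,\nu)\ge v_i$ for every $\nu$ with finite mean. By this and the symmetric argument, no battlefield of this type has a deterrent, and balancing prices exist. Summing~\eqref{eq:identity} gives $\lambda,\mu\le Q^2$.

We claim that the prices are also bounded below, uniformly over all admissible instances. Otherwise, by symmetry, there is a sequence of instances with $\lambda\to0$ and $\mu\to\mu_0$.

Suppose first that $\mu_0=0$. In each instance, choose a battlefield with $m(\rho_i)+m(\nu_i)\le2Q$. Passing to a subsequence and using symmetry, we may assume that $\eta_i=1$ on it. Then $P_i(x,\nu_i)\le\lambda x$ for all $x$. The payoff is nondecreasing in $v_i$ and $c_i$, so the same inequality holds on the fixed battlefield with $v=c=1/Q$. Lemma~\ref{lem:limit} gives a deterrent there, a contradiction.

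Suppose next that $\mu_0>0$, and fix $T>0$. At most $Qn/T$ battlefields have $m(\rho_i)>T$, and each of them has $m(\nu_i)\le Q/\mu$ by~\eqref{eq:identity}. On the other battlefields, $L_i$ is uniformly bounded by~\eqref{eq:top}. Lemma~\ref{lem:integral}, together with the continuous dependence on $v$ and $c$ shown in its proof, then bounds $\bar\lambda_i(L_i)$ below by a positive constant. On these battlefields, $\eta_i$ and $m(\nu_i)$ therefore tend to zero uniformly. It follows that
\[
    \frac1Q\le\limsup\frac Gn\le\frac{Q^2}{T\mu_0},
\]
which is false for large $T$. This proves the claim.

As in the proof of Lemma~\ref{lem:prices}, the numbers $L_i$ now lie in a fixed compact subset of $(0,\infty)$. Hence $\xi_i$ and $\eta_i$ are bounded below by a positive constant. The rescaled solutions of~\eqref{eq:integral} are positive and convex, and depend continuously on $(L,v,c)$ in $L^1$, hence also locally uniformly. Therefore both strength densities have a uniform positive lower bound on $[L_i/3,2L_i/3]$. Consequently, all spreads exceed a positive constant, while the right-hand sides of~\eqref{eq:spread} are bounded. Thus~\eqref{eq:spread} holds for large $n$.
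\end{proof}

\subsection{Deterrence in the mixed combat model}

Both alternatives of Theorem~\ref{thm:averaged} occur when a regular red army faces green guerrillas. Take $\Phi_i(x)=x^2$, $\Psi_i(y)=y$, and $b>0$, and let $z_i$ be the positive root of $bz^2-az=v_i$. In particular, $bz_i>a$. For $y<z_i^2$,
\[
    P_i(z_i,y)=v_i+by-a\left(z_i-\sqrt{z_i^2-y}\right)\ge v_i+by-\frac{ay}{z_i}\ge v_i,
\]
and for $y\ge z_i^2$ we have $P_i(z_i,y)\ge bz_i^2-az_i=v_i$. Thus a garrison of $z_i$ regular units is a deterrent.

By the symmetric version of Lemma~\ref{lem:limit}, red has a deterrent of least mean $R_i^\circ\le z_i$. This mean is positive, since $\delta_0$ is not a deterrent. Green has no deterrent, because $d_i(x,y)\le\sqrt y$ and $d_i(x,y)\to0$ as $x\to\infty$. Hence a stand-off exists exactly when $R\ge\sum_iR_i^\circ$.

At or above this threshold, the regular army secures the full value $V$ in the averaged game, regardless of the number of guerrillas. Below it, optimal play leads to fighting with positive probability on every battlefield.

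\end{document}
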